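\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A short proof of Dung's concentration inequalities for the It\^o stochastic integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider It\^o integrals whose quadratic variation is dominated by $V=\int_0^T\bar u_s^2ds$, where $\bar u$ is adapted, $E[V]<\infty$, and the squared $L^2$-norm of the Malliavin derivative of $\bar u$ is at most $cV^\alpha$ for some $\alpha\in[0,1]$. We give a short, self-contained proof of N.~T.~Dung's tail bound for the running supremum of these integrals. One Gaussian integration by parts and one bounded test function take the place of the concentration theorem on Wiener space, and all $\alpha\in[0,1]$ are treated together. The bound comes out slightly sharper, and we use this gain to replace the sum of two exponentials in Dung's inequality by their maximum.
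\end{abstract}

\section{Introduction}
Let $B$ be a Brownian motion on $[0,T]$, equipped with its completed natural filtration. For an adapted process $u$ with $E\int_0^Tu_s^2ds<\infty$, write
$$M_t:=\int_0^tu_sdB_s,\qquad M^*:=\sup_{0\le t\le T}M_t.$$
If $\int_0^Tu_s^2ds$ is at most a constant $y>0$, a classical inequality (see \cite[Exercise IV.3.16]{RY}) gives
\begin{equation}\label{classical}
P(M^*>x)\le e^{-\frac{x^2}{2y}},\quad x\ge0.
\end{equation}
Dung \cite{Dung} extended it to unbounded integrands, under the following hypothesis on a dominating process $\bar u$.

\medskip
\noindent\textbf{(H)} The process $\bar u$ is adapted, $\bar u_s\in\mathbb D^{1,2}$ for almost every $s$, the variable $V:=\int_0^T\bar u_s^2ds$ has mean $\bar\sigma^2\in(0,\infty)$, and, for some $c>0$ and $\alpha\in[0,1]$,
$$\int_0^T\int_0^s|D_r\bar u_s|^2drds\le cV^\alpha\quad a.s.$$

\noindent The case $\bar\sigma=0$ is trivial and is left aside. The main result of \cite{Dung}, Theorem 3.1 there, states that if (H) holds and $\int_0^Tu_s^2ds\le V$ a.s., then
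\begin{equation}\label{dung}
P(M^*>x)\le e^{-\frac{x^2}{2\bar\sigma^2v}}+e^{-\frac{a^2}{2}},\quad x\ge0,\ v\ge1,
\end{equation}
where
\begin{equation}\label{level}
a=\frac{\bar\sigma^{1-\alpha}\big(v^{\frac{1-\alpha}{2}}-1\big)}{(1-\alpha)\sqrt c}\ \text{ if }\alpha<1,\qquad a=\frac{\ln v}{2\sqrt c}\ \text{ if }\alpha=1.
\end{equation}
(In \cite{Dung}, the number $v$ is written as the value $v(x)$ of an increasing function.)

The first term in (\ref{dung}) comes from the exponential supermartingale, exactly as in (\ref{classical}). The substance of the theorem is the second term, which bounds $P(V\ge\bar\sigma^2v)$. Dung obtains it by applying the concentration theorem on Wiener space \cite[Theorem 9.1.1]{Ustunel} to $V^{(1-\alpha)/2}$ or to $\ln V$, according to the value of $\alpha$. That theorem is proved in \cite{Ustunel} by Ornstein--Uhlenbeck smoothing, conditioning on finitely many coordinates, It\^o's formula and another exponential maximal inequality. The shortest alternative known to us \cite{BGH,Houdre} applies a covariance identity to exponentials; see \cite{HP,NV} for Wiener space. It requires a truncation, a differential inequality for the Laplace transform and a Chernoff bound.

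We keep two ideas of \cite{Dung}: splitting according to the size of $V$, and passing to a concave function of $V$ whose Malliavin derivative is bounded. The argument is then simplified in two ways. First, we insert a single bounded test function in the covariance identity. The unknown terms cancel and leave a linear inequality for the tail probability itself, so no concentration theorem, Laplace transform or differential inequality is needed. Second, we use one concave function for all $\alpha\in[0,1]$ and make it affine below $\bar\sigma^2$. This removes the two cases, together with the singularities of $z^{(1-\alpha)/2}$ and $\ln z$ at the origin, where the usual chain rule does not apply.

Neither of our tools is new. For the covariance identity see \cite{HPS,BGH}. The test function is the left branch of the classical solution of Stein's equation, frozen at the level of interest. Up to an affine change, it appears in the proof of the Gaussian tail comparisons of Viens \cite[Theorem 4.1]{Viens}, which is the closest precedent for our computation.

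The proof gives (\ref{dung}) with its second term divided by $1+a$. As a consequence, under the same assumptions, the sum in (\ref{dung}) can be replaced by a maximum. For $\alpha=0$ this yields
\begin{equation}\label{special}
P(M^*>x)\le\exp\left(-\frac{2x^2}{\big(\bar\sigma+\sqrt{\bar\sigma^2+4\sqrt c\,x}\big)^2}\right),\quad x\ge0.
\end{equation}
This is Corollary 3.1 of \cite{Dung} without its prefactor $2$. With a constant $\bar u$ and $c\to0$, it returns exactly (\ref{classical}).

Section \ref{prelim} fixes the notation and proves the covariance inequality. Section \ref{main} contains the proofs of (\ref{dung}) and of its companion for $\alpha<0$, Theorem 3.2 of \cite{Dung}. The refinement (\ref{special}) is derived in Section \ref{appl} and plays no part in those proofs.

\section{Preliminaries}\label{prelim}
We need only the first properties of the Malliavin derivative, see \cite[Section 1.2]{Nualart}. Denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L^2[0,T]$, and put $B(h)=\int_0^Th\,dB$. A smooth random variable has the form $F=f(X)$, where $f\in C_b^\infty(\mathbb R^n)$ and $X=(B(e_1),\dots,B(e_n))$ with orthonormal $e_i$. Its derivative is $DF=\sum_i\partial_if(X)e_i$. The operator $D$ extends to a closed operator on $\mathbb D^{1,2}$, the completion of the smooth variables for the norm $(E[F^2]+E\|DF\|^2)^{1/2}$. For an adapted process $w$ we have $D_rw_s=0$ when $r>s$.

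The chain rule holds for $C^1$ functions on $\mathbb R^n$ with bounded gradient. Two standard extensions follow by dominated convergence and the closedness of $D$. First, for $F\in\mathbb D^{1,2}$ and $a\in\mathbb R$,
\begin{equation}\label{min}
D(F\wedge a)=\ind_{\{F<a\}}DF.
\end{equation}
To see this, approximate $z\wedge a$ uniformly by functions with derivative $1\wedge n(a-z)^+$. Second, let $w$ be a process with $w_s\in\mathbb D^{1,2}$ for almost every $s$ and $E\int_0^T(w_s^2+\|Dw_s\|^2)ds<\infty$. If $\psi\in C^1[0,\infty)$ and $\sqrt z\,\psi'(z)$ is bounded, then $\psi(\|w\|^2)\in\mathbb D^{1,2}$ and
\begin{equation}\label{chain}
D_r\psi(\|w\|^2)=2\psi'(\|w\|^2)\int_0^Tw_sD_rw_sds.
\end{equation}
Here one differentiates $\psi\big(\sum_{i\le n}\langle w,e_i\rangle^2\big)$, for an orthonormal basis $(e_i)$, and lets $n\to\infty$.

The next lemma is known \cite{HPS,BGH,HP}. We prove it from the definition of $D$.

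\begin{lem}\label{cov}
If $F,G\in\mathbb D^{1,2}$ and $\|DF\|\le1$ a.s., then $\Cov(F,G)\le E\|DG\|$.
\end{lem}
\begin{proof}
Let $B'$ be an independent copy of $B$. For a functional $Y$ of $B$, let $Y^\theta$ be the same functional of the Brownian motion $B\cos\theta+B'\sin\theta$. Since $\|(DF)^\theta\|\le1$ a.s., it suffices to show that, for all $F,G\in\mathbb D^{1,2}$,
$$\Cov(F,G)=\int_0^{\pi/2}E\langle(DF)^\theta,DG\rangle\sin\theta\,d\theta.$$
Both sides are continuous bilinear forms on $\mathbb D^{1,2}$, so we may take $F=f(X)$ and $G=k(X)$ smooth. The vector $N=\frac{d}{d\theta}X^\theta$ is standard Gaussian and independent of $X^\theta$, and $X=X^\theta\cos\theta-N\sin\theta$. Integration by parts in $N$ gives
$$\frac{d}{d\theta}E[f(X^\theta)k(X)]=E[k(X)\,\nabla f(X^\theta)\cdot N]=-\sin\theta\,E[\nabla f(X^\theta)\cdot\nabla k(X)].$$
Now integrate over $[0,\pi/2]$, noting that $X^0=X$ and that $X^{\pi/2}$ is independent of $X$.
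\end{proof}

\section{Main results}\label{main}
We begin with the tail of $V$.

\begin{lem}\label{tail}
Assume {\rm(H)}. Let $v\ge1$ and let $a$ be given by {\rm(\ref{level})}. Then
$$P(V\ge\bar\sigma^2v)\le\frac{e^{-a^2/2}}{1+a}.$$
\end{lem}
\begin{proof}
Put $F:=\psi(V)$, where
$$\psi(z):=\frac1{2\sqrt c}\int_{\bar\sigma^2}^z(s\vee\bar\sigma^2)^{-\frac{1+\alpha}2}ds,\quad z\ge0.$$
The function $\psi$ is increasing and concave, and $\psi(\bar\sigma^2v)=a$. Thus we have to bound $P(F\ge a)$, and Jensen's inequality gives $E[F]\le\psi(\bar\sigma^2)=0$. Since $E[V^\alpha]<\infty$ and $\sqrt z\,\psi'(z)$ is bounded, (\ref{chain}) applies to $\bar u$. By the Cauchy--Schwarz inequality and (H),
$$\|DF\|^2\le4\psi'(V)^2\,V\cdot cV^\alpha=\Big(\frac{V}{V\vee\bar\sigma^2}\Big)^{1+\alpha}\le1.$$

Our test function is $G:=g(F\wedge a)$, where
$$g(z):=\int_0^\infty e^{\lambda z-\lambda^2/2}d\lambda,\qquad\text{so that}\qquad g'(z)=1+zg(z).$$
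Both $g$ and $g'$ are positive and bounded on $(-\infty,a]$. Using $E[F]\le0$, then Lemma \ref{cov} and (\ref{min}), we get
$$E[FG]\le\Cov(F,G)\le E[g'(F)\ind_{\{F<a\}}]=P(F<a)+E[FG\ind_{\{F<a\}}].$$
Subtract the last term from both sides. As $FG\ge ag(a)$ on $\{F\ge a\}$, what remains is $ag(a)P(F\ge a)\le1-P(F\ge a)$, that is, $P(F\ge a)\le1/g'(a)$. Finally,
\[
g'(a)\ge\int_a^\infty\lambda e^{\lambda a-\lambda^2/2}d\lambda=e^{a^2/2}\int_0^\infty(s+a)e^{-s^2/2}ds\ge(1+a)e^{a^2/2}.\qedhere
\]
\end{proof}

The following theorem contains (\ref{dung}), and hence both parts of \cite[Theorem 3.1]{Dung}.

\begin{thm}\label{first}
Assume {\rm(H)}, and let $u$ be adapted with $\int_0^Tu_s^2ds\le V$ a.s. For all $x\ge0$ and $v\ge1$, with $a$ given by {\rm(\ref{level})},
$$P\left(\sup_{0\le t\le T}\int_0^tu_sdB_s>x\right)\le e^{-\frac{x^2}{2\bar\sigma^2v}}+\frac{e^{-a^2/2}}{1+a}.$$
\end{thm}
\begin{proof}
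Let $y>0$ and $\lambda=x/y$. The positive supermartingale $\exp\big(\lambda M_t-\frac{\lambda^2}2\int_0^tu_s^2ds\big)$ starts from $1$, and it reaches the level $e^{x^2/(2y)}$ on the event $\{M^*>x,\ \int_0^Tu_s^2ds\le y\}$. The maximal inequality therefore gives
\begin{equation}\label{split}
P(M^*>x)\le e^{-\frac{x^2}{2y}}+P\left(\int_0^Tu_s^2ds>y\right).
\end{equation}
Take $y=\bar\sigma^2v$ and apply Lemma \ref{tail}.
\end{proof}

\begin{rem}
Every proof of (\ref{dung}) must produce a dimension-free Gaussian tail bound with the sharp constant $1/2$ in the exponent. Indeed, let $f\in\mathbb D^{1,2}$ be a bounded functional of $(B_t)_{t\le1}$ with $\|Df\|\le1$, normalized by $E[e^{2f}]=1$. Take $T=2$ and $u=\bar u=e^f\ind_{(1,2]}$. Then (H) holds with $\alpha=c=\bar\sigma=1$, and $M^*=e^f\max_{1\le t\le2}(B_t-B_1)$. The last factor is independent of $f$ and exceeds $1$ with probability greater than $0.3$. So (\ref{dung}), with $x=e^z$ and $v=e^{2z}/z^2$, implies $P(f\ge z)\le7e^{-(z-\ln z)^2/2}$ for $z\ge1$.
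\end{rem}

Theorem 3.2 of \cite{Dung} follows from the case $\alpha=0$ of Lemma \ref{tail}, with the same gain.

\begin{thm}\label{second}
Let $\alpha<0$ and $c>0$. Let $u$ and $\bar u$ be adapted, with $\bar u_s\in\mathbb D^{1,2}$ for each $s$ and $\bar\sigma_\alpha^2:=\int_0^TE|\bar u_s|^{2-2\alpha}ds\in(0,\infty)$. Suppose that, almost surely,
$$\int_0^Tu_s^2ds\le\int_0^T\bar u_s^2ds\qquad\text{and}\qquad\int_0^T|\bar u_s|^{-2\alpha}\int_0^s|D_r\bar u_s|^2drds\le c.$$
Then, for all $x\ge0$ and $v\ge1$,
$$P(M^*>x)\le e^{-\frac{x^2}{2y}}+\frac{e^{-a^2/2}}{1+a},\quad\text{where}\quad y=\bar\sigma_\alpha^{\frac2{1-\alpha}}T^{-\frac\alpha{1-\alpha}}v,\quad a=\frac{\bar\sigma_\alpha\big(v^{\frac{1-\alpha}2}-1\big)}{(1-\alpha)\sqrt c}.$$
\end{thm}
\begin{proof}
Put $p=1-\alpha>1$ and $w_s=|\bar u_s|^p$. For almost every $s$, both $w_s$ and $|\bar u_s|^{p-1}\|D\bar u_s\|$ are square integrable. Applying the chain rule to $z\mapsto p\int_0^{|z|}(q\wedge n)^{p-1}dq$ and letting $n\to\infty$, we find that $w_s\in\mathbb D^{1,2}$ and $|D_rw_s|=p|\bar u_s|^{p-1}|D_r\bar u_s|$. Hence $w$ satisfies (H), with $(0,cp^2,\bar\sigma_\alpha)$ in place of $(\alpha,c,\bar\sigma)$. By H\"older's inequality, $\|u\|^2\le T^{1-1/p}\|w\|^{2/p}$. Lemma \ref{tail} then gives
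$$P(\|u\|^2>y)\le P(\|w\|^2\ge\bar\sigma_\alpha^2v^p)\le\frac{e^{-a^2/2}}{1+a},$$
and we conclude by (\ref{split}), whose proof did not use (H).
\end{proof}

\section{Applications}\label{appl}
We now make use of the factor $1/(1+a)$.

\subsection{A bound with prefactor one}
For $a\ge0$, put
$$\rho(a):=\big(\bar\sigma^{1-\alpha}+(1-\alpha)\sqrt c\,a\big)^{\frac1{1-\alpha}}\ \text{ if }\alpha\in[0,1),\qquad\rho(a):=\bar\sigma e^{\sqrt c\,a}\ \text{ if }\alpha=1.$$
This function is increasing, and (\ref{level}) is equivalent to $\rho(a)=\bar\sigma\sqrt v$.

\begin{prop}\label{one}
Under the assumptions of Theorem \ref{first},
\begin{equation}\label{quantile}
P\big(M^*>a\rho(a)\big)\le e^{-a^2/2},\quad a\ge0.
\end{equation}
Consequently, {\rm(\ref{dung})} remains true when the sum of its two terms is replaced by their maximum.
\end{prop}
\begin{proof}
We may assume $a>0$. Put $x=a\rho(a)$, so that $x\ge a\bar\sigma$.

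If $a\le\sqrt2$, we use Cantelli's argument. Since $E[M_T^2]\le\bar\sigma^2$, Doob's inequality for the submartingale $(M_t+\bar\sigma^2/x)^2$ gives
$$P(M^*>x)\le\frac{\bar\sigma^2}{\bar\sigma^2+x^2}\le\frac1{1+a^2}\le e^{-a^2/2},$$
because $e^s\le1+2s$ on $[0,1]$.

Let $a\ge\sqrt2$. By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY}, $M_t=W(\int_0^tu_s^2ds)$ for a Brownian motion $W$ on an extension of the probability space. The reflection principle, the bound $\int_a^\infty e^{-s^2/2}ds\le a^{-1}e^{-a^2/2}$ and Lemma \ref{tail} yield
$$P(M^*>x)\le P\Big(\max_{s\le\rho(a)^2}W(s)>x\Big)+P\big(V\ge\rho(a)^2\big)\le\left(\frac{\sqrt{2/\pi}}{a}+\frac1{1+a}\right)e^{-a^2/2}.$$
The factor in parentheses is at most $\pi^{-1/2}+\sqrt2-1<1$. This proves (\ref{quantile}).

Finally, let $x$, $v$ and $a$ be as in (\ref{dung}), and put $b=\min\{a,\,x/(\bar\sigma\sqrt v)\}$. Then $b\rho(b)\le b\bar\sigma\sqrt v\le x$. Hence $P(M^*>x)\le e^{-b^2/2}$, which is the larger of the two terms in (\ref{dung}).
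\end{proof}

When $\alpha=0$, solving $x=\bar\sigma a+\sqrt c\,a^2$ for $a$ turns (\ref{quantile}) into (\ref{special}). The three applications in \cite[Section 4]{Dung} all rest on Corollary 3.1 of that paper, so their prefactors are halved. We record one of them.

\subsection{Double Wiener--It\^o integrals}
Let $k\in L^2([0,T]^2)$ be symmetric and nonzero, and let $I_t(k)=2\int_0^t\int_0^sk(s,r)dB_rdB_s$.

\begin{prop}
For every $a\ge0$,
$$P\left(\sup_{0\le t\le T}I_t(k)>\sqrt2\,\|k\|_{L^2([0,T]^2)}\,(a+a^2)\right)\le e^{-a^2/2}.$$
\end{prop}
\begin{proof}
The process $u_s=\bar u_s=2\int_0^sk(s,r)dB_r$ satisfies (H) with $\alpha=0$ and $\bar\sigma^2=c=2\|k\|_{L^2([0,T]^2)}^2$. Apply (\ref{quantile}).
\end{proof}

\end{document}
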